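\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rad}{\hat{\mathcal{R}}_m}
\newcommand{\Gau}{\hat{\mathcal{G}}_m}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
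\newcommand{\secref}[1]{Sec.~\ref{#1}}

\title{Size-Independent Sample Complexity by Sorting and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Golowich, Rakhlin and Shamir that turns depth-dependent Rademacher complexity bounds for neural networks into depth-independent ones. Sorting the values of a function on the sample replaces the covering and chaining arguments of the original proof, and averaging over layers replaces its concentration and union bounds. The resulting inequality is slightly stronger, and has explicit constants.
\end{abstract}

\section{Introduction}

A linear predictor of bounded norm can be learned from a number of examples that does not grow with its dimension. \citet{GRS} showed that neural networks have a similar property: Under suitable norm constraints, neither the width nor the depth needs to enter the sample complexity. Their main theorem (Theorem 5; we use the arXiv numbering) bounds the Rademacher complexity of a class $\Hcal$ of depth-$d$ networks, composed with a $\frac1\gamma$-Lipschitz loss, by
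\begin{equation}\label{eq:grs}
\Ocal\left(\frac{BP_d}{\gamma}\cdot\min_{1\le r\le d}\left\{\log^{3/2}(m)\max_{j\le r}\rho_j+\left(\frac{\Lambda}{r}\right)^{1/p}+\frac{1+\sqrt{\log r}}{\sqrt m}\right\}\right).
\end{equation}
Here $m$ is the sample size, $B$ bounds the input norm, $P_d$ bounds the product of the spectral norms, and $e^{\Lambda}$ bounds the ratio between the products of the Schatten $p$-norms and of the spectral norms. The number $\rho_j$ is the normalized complexity of the corresponding real-valued networks of depth $j$. Their size-independent bounds follow by estimating $\rho_j$ and tuning $r$.

The idea behind \eqref{eq:grs} is that one of the first $r$ layers is nearly of rank one, and that whatever follows a rank-one layer is a Lipschitz function of a single variable. Two difficulties then arise. First, this function varies with the network, so the contraction principle does not remove it. \citet{GRS} therefore cover all univariate Lipschitz functions using a grid, cover the shallow networks using Sudakov's minoration, combine the covers, and evaluate Dudley's entropy integral. Second, the position of the layer also varies with the network. This is handled by McDiarmid's inequality, a union bound, and integration of the resulting tail.

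Later treatments of the first difficulty are sharper or more general, but they also rest on covers or chaining. \citet{MS} extend the covering argument to Lipschitz functions of several variables. Building on \citet{Maurer}, \citet[Proposition 2]{CR} remove the $\log^{3/2}(m)$ factor, using the majorizing measure theorem and the Bednorz--Lata{\l}a theorem. \citet{Boe} treats Lipschitz functions of linear functionals, again through majorizing measures. In other directions, \citet{Sellke} refines the Frobenius norm bound for ReLU networks, and \citet{Shamir} proves a width-independent bound for general element-wise activations. These last two results do not concern the general reduction in \eqref{eq:grs}.

How much of this machinery does the theorem need? We show that each difficulty can be resolved in a few lines:
\begin{itemize}
\item In \secref{sec:sort}, we handle the unknown Lipschitz function by \emph{sorting} its arguments. A Lipschitz function of a sorted bounded sequence has bounded variation, so summation by parts controls its correlation with noise. A single application of the Sudakov--Fernique inequality transfers the estimate to the unsorted sequence. That inequality is the usual starting point for proving Sudakov's minoration; we need neither the minoration, nor a cover, nor chaining.
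\item In \secref{sec:average}, we handle the unknown layer by \emph{averaging}. The first $r$ layers are close to rank one on average, so we approximate the network by the mean of $r$ truncated networks. Subadditivity of the supremum then does the work of the concentration and union bounds.
\end{itemize}
Together, these steps prove \eqref{eq:grs} with $\sqrt{\log(2m)}$ in place of $\log^{3/2}(m)$, an average in place of the maximum, and no $\sqrt{\log r}$ term. We also derive the two corollaries of \citet{GRS}, and include a proof of the $\sqrt{d}$ bound needed for the first one.

The rank-one approximation is due to \citet{GRS}. What is new, to our knowledge, is the use of sorting and averaging to exploit it. Our statement covers real-valued networks with a separate loss for each example, and vector-valued networks with a common loss. The wording of the original theorem can also be read as allowing vector outputs and separate losses at once. In \secref{sec:remarks} we show that it is false under that reading, and prove a corrected bound. Proofs not given in the text appear in \secref{sec:proofs}.

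\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Schatten norm $\norm{W}_p$ is the $\ell_p$ norm of the singular values of $W$, and $\norm{W}_F=\norm{W}_2$. Univariate functions act on vectors coordinate by coordinate. We let $\Fcal_L$ be the set of $L$-Lipschitz functions $f:\reals\to\reals$ with $f(0)=0$, and put $\Fcal_L\circ V=\{f(\bv):f\in\Fcal_L,\bv\in V\}$. Logarithms are natural.

\medskip\noindent
\textbf{Neural Networks.} Fix the layer dimensions, and fix $1$-Lipschitz maps $\sigma_1,\ldots,\sigma_{d-1}$ between Euclidean spaces, with $\sigma_j(\mathbf 0)=\mathbf 0$. These need not act element-wise. Matrices $W_1,\ldots,W_j$ define the depth-$j$ network
\[
N_{W_1^j}(\bx)=W_j\sigma_{j-1}(W_{j-1}\cdots\sigma_1(W_1\bx)).
\]

\noindent
\textbf{Rademacher and Gaussian Complexity.} Let $\beps$ be a vector of independent uniform signs, and $\bet$ a standard Gaussian vector, with dimensions given by the context. For a nonempty bounded $V\subset\reals^m$, define
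\[
\Rad(V)=\frac1m\E\sup_{\bv\in V}\inner{\beps,\bv},\qquad
\Gau(V)=\frac1m\E\sup_{\bv\in V}\inner{\bet,\bv}.
\]
Throughout, $\bx_1,\ldots,\bx_m$ are fixed points of norm at most $B$, and $m\ge2$. We identify a real-valued function with its vector of values on these points. For losses $\ell_1,\ldots,\ell_m$, we write $\ell\circ\Hcal=\{(\ell_i(h(\bx_i)))_{i\le m}:h\in\Hcal\}$.

\medskip\noindent
\textbf{Standard Facts.} We use four textbook inequalities.
\begin{itemize}
\item \emph{Contraction} \citep[Eq.~(4.20)]{LT}. If $\phi_1,\ldots,\phi_m\in\Fcal_1$ are fixed and $G:\reals\to\reals$ is convex and increasing, then
$\E\, G(\sup_{\bv\in V}\sum_i\epsilon_i\phi_i(v_i))\le \E\, G(\sup_{\bv\in V}\inner{\beps,\bv})$.
\item \emph{Sudakov--Fernique} \citep[Theorem 7.2.11]{Ver}. If two bounded families of Euclidean vectors satisfy $\norm{\ba_s-\ba_t}\le\norm{\bb_s-\bb_t}$ for all $s,t$, then $\E\sup_s\inner{\bet,\ba_s}\le\E\sup_s\inner{\bet,\bb_s}$.
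\item \emph{Doob's $L^2$ maximal inequality.} The sums $S_k=\eta_1+\cdots+\eta_k$ satisfy $\E\max_{k\le m}S_k^2\le4m$, and hence $\E\max_{k\le m}|S_k|\le2\sqrt m$.
\item \emph{Signs versus Gaussians.}
\begin{equation}\label{eq:rg}
\sqrt{2/\pi}\cdot\Rad(V)~\le~\Gau(V)~\le~\sqrt{2\log(2m)}\cdot\Rad(V).
\end{equation}
To check the constants, write $\Gau(V)=\E\,\psi(|\eta_1|,\ldots,|\eta_m|)$, where $\psi(\ba)=\frac1m\E\sup_{\bv\in V}\sum_i\epsilon_ia_iv_i$. The function $\psi$ is convex, positively homogeneous, and equals $\Rad(V)$ on $\{\pm1\}^m$. The lower bound is then Jensen's inequality. The upper bound follows from $\psi(\ba)\le\norm{\ba}_\infty\Rad(V)$ and $\E\norm{\bet}_\infty\le\sqrt{2\log(2m)}$.
\end{itemize}

\section{From Covering to Sorting}\label{sec:sort}

We begin with the cost of composing a class with all univariate Lipschitz functions. The observation we use is that the distance $\norm{f(\bv)-g(\bv)}$ does not depend on the order of the coordinates of $\bv$. We may therefore measure it after sorting them.

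\begin{theorem}\label{thm:sort}
For any nonempty $V\subseteq[-R,R]^m$ and $L>0$,
\[
\Rad(\Fcal_L\circ V)~\le~L\left(4\sqrt{\log(2m)}\cdot\Rad(V)+\frac{27R}{\sqrt m}\right).
\]
\end{theorem}
\begin{proof}
By scaling, assume $L=1$. Let $\bv^*$ be $\bv$ with its coordinates sorted in nondecreasing order, and let $U=\{f(\bv^*):f\in\Fcal_1,\bv\in V\}$. Every $\by\in U$ has $|y_m|\le R$ and $\sum_{k<m}|y_{k+1}-y_k|\le2R$. Summing by parts,
\[
\inner{\bet,\by}~=~S_my_m-\sum_{k<m}S_k(y_{k+1}-y_k)~\le~3R\max_{k\le m}|S_k|,
\]
so Doob's inequality gives $\Gau(U)\le6R/\sqrt m$.

Next, for $f,g\in\Fcal_1$ and $\bv,\bw\in V$,
\begin{align}
\norm{f(\bv)-g(\bw)}
&~\le~\norm{f(\bv)-g(\bv)}+\norm{\bv-\bw}\notag\\
&~=~\norm{f(\bv^*)-g(\bv^*)}+\norm{\bv-\bw}\notag\\
&~\le~\norm{f(\bv^*)-g(\bw^*)}+\norm{\bv^*-\bw^*}+\norm{\bv-\bw}.\label{eq:sort}
\end{align}
By Cauchy--Schwarz, the Sudakov--Fernique inequality applies to the families
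\[
\ba_{f,\bv}=f(\bv)\in\reals^m,\qquad
\bb_{f,\bv}=\sqrt3\,\big(f(\bv^*),\bv^*,\bv\big)\in\reals^{3m}.
\]
Both $f(\bv^*)$ and $\bv^*$ belong to $U$, since the identity belongs to $\Fcal_1$. Taking the supremum separately in the three blocks, we obtain
\begin{equation}\label{eq:gauss}
\Gau(\Fcal_1\circ V)~\le~\sqrt3\left(\Gau(V)+2\Gau(U)\right)~\le~\sqrt3\left(\Gau(V)+\frac{12R}{\sqrt m}\right).
\end{equation}
The theorem follows from \eqref{eq:rg}, as $\sqrt{3\pi}\le4$ and $12\sqrt{3\pi/2}\le27$.
\end{proof}

\begin{remark}
Gaussian comparison is a standard way to remove one fixed Lipschitz function \citep{BM02}. Splitting a distance into contributions of the outer and inner functions is also standard. In \citet{GRS}, \citet{CR} and \citet{Boe}, the outer contribution is measured in a (possibly weighted) supremum norm, which leads to covering numbers. Sorting is familiar from one-dimensional optimal transport, and is used for linear projections of a sample by \citet{BaM}. The step we add is \eqref{eq:sort}, which bounds every contribution by a Euclidean distance within a set of known complexity.
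\end{remark}

\section{From a Single Layer to an Average over Layers}\label{sec:average}

\subsection{The Main Theorem}

Fix $p\in[1,\infty)$, positive numbers $\Gamma,M(j),M_p(j)$, and arbitrary sets of matrices $\Wcal_j$. Following \citet{GRS}, consider the class
\[
\Hcal=\left\{N_{W_1^d}~:~\prod_{j=1}^d\norm{W_j}\ge\Gamma,~~\text{and for all $j$,}~~W_j\in\Wcal_j,~\norm{W_j}\le M(j),~\norm{W_j}_p\le M_p(j)\right\},
\]
which we assume is nonempty. Let $\Hcal_j$ consist of the real-valued networks $N_{W_1^j}$ with $W_k\in\Wcal_k$ for $k<j$, and with $\norm{W_k}\le M(k)$ and $\norm{W_k}_p\le M_p(k)$ for $k\le j$. Put $P_0=1$ and
\[
P_j=\prod_{k=1}^jM(k),\qquad
\rho_j=\frac{\Rad(\Hcal_j)}{BP_j},\qquad
\Lambda=\log\left(\frac1\Gamma\prod_{j=1}^dM_p(j)\right)\ge0.
\]

\begin{theorem}\label{thm:main}
Let $\ell_1,\ldots,\ell_m$ be real-valued $\frac1\gamma$-Lipschitz losses. Suppose that the networks in $\Hcal$ are real-valued, or that the losses are all the same. Then for every $r\in\{1,\ldots,d\}$,
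\[
\Rad(\ell\circ\Hcal)~\le~\frac{BP_d}{\gamma}\left(\frac{4\sqrt{\log(2m)}}{r}\sum_{j=1}^r\rho_j+2\left(\frac\Lambda r\right)^{1/p}+\frac{27}{\sqrt m}\right).
\]
\end{theorem}

Each term is at most a universal constant times its counterpart in \eqref{eq:grs}, so minimizing over $r$ recovers that bound. The original assumptions that $\Gamma\ge1$, and that the values $\ell_i(\mathbf 0)$ are equal and bounded, are not needed.

To see why averaging helps, let $\delta_j$ be the ratio of the second singular value of $W_j$ to the first. Truncating layer $j$ to rank one changes the loss by at most $\delta_jBP_d/\gamma$, and the norm constraints imply $\sum_j\delta_j^p=\Ocal(p\Lambda)$. Hence the mean of $\delta_1,\ldots,\delta_r$ obeys the bound that the original proof uses for their minimum. The best layer depends on the network, but uniform weights do not, so there is no union of classes to control.

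\subsection{Applications of \thmref{thm:main}}

The following corollary tunes $r$ for any bound that grows polynomially with the depth. Let $\bar\Lambda=\max\{1,\Lambda\}$.

\begin{corollary}\label{cor:tune}
In the setting of \thmref{thm:main}, suppose that the networks are real-valued, and that $\rho_j\le\kappa j^\alpha/\sqrt m$ for all $j\le d$, where $\kappa\ge1$ and $\alpha>0$. Then
\[
\Rad(\ell\circ\Hcal)~\le~(2^{\alpha+2}+29)\,\frac{\kappa BP_d}{\gamma}\cdot\min\left\{\left(\bar\Lambda^{\alpha}\sqrt{\frac{\log(2m)}m}\right)^{\frac1{1+\alpha p}},~\frac{d^\alpha}{\sqrt m}\right\}.
\]
\end{corollary}

For Frobenius norm constraints, the required estimate is Theorem 1 of \citet{GRS}. We prove it in the following form, which drops an additive $1$ from their factor $\sqrt{2\log(2)d}+1$.

\begin{theorem}\label{thm:frob}
Suppose that each activation is element-wise and positive-homogeneous, that is, $\sigma_j(tz)=t\sigma_j(z)$ for $t\ge0$. Then the real-valued depth-$d$ networks with $\norm{W_j}_F\le M_F(j)$ for all $j$ have Rademacher complexity at most
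\[
\frac{\prod_{j=1}^dM_F(j)}m\sqrt{2\log(2)\,d\sum_{i=1}^m\norm{\bx_i}^2}.
\]
\end{theorem}

For such networks, Corollary~\ref{cor:tune} applies with $p=2$, $M(j)=M_2(j)=M_F(j)$, $\alpha=\frac12$ and $\kappa=\sqrt{2\log2}$. It gives the size-independent bound
\[
\Rad(\ell\circ\Hcal)~\le~\Ocal\left(\frac{B\prod_{j=1}^dM_F(j)}{\gamma}\cdot\min\left\{\left(\frac{\bar\Lambda\log(2m)}m\right)^{1/4},\sqrt{\frac dm}\right\}\right).
\]
This implies Corollary 1 of \citet{GRS}, which has $\bar\Lambda^2\log^3(m)$ in place of $\bar\Lambda\log(2m)$.

Their Corollary 2 concerns width-$h$ networks in which the Euclidean norms of the rows of each $W_j$ sum to at most $L\norm{W_j}$. Its input is the bound of \citet{BFT}, in the form $\rho_j\le\Ocal(L\log(h)\log(m)\,j^{3/2}/\sqrt m)$ \citep[Theorem 6]{GRS}. With the same input, Corollary~\ref{cor:tune} gives
\[
\Rad(\ell\circ\Hcal)~\le~\Ocal\left(\frac{BL\log(h)\log(m)P_d}{\gamma}\cdot\min\left\{\left(\frac{\bar\Lambda^3\log(2m)}m\right)^{\frac1{2+3p}},\sqrt{\frac{d^3}m}\right\}\right),
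\]
which is their bound with $\log(2m)$ in place of $\log^3(m)$ inside the minimum.

\section{Additional Remarks}\label{sec:remarks}

\subsection{Vector Outputs with Several Losses}

Suppose that the networks are vector-valued, and that there are $K$ distinct functions among $\ell_1,\ldots,\ell_m$, as in $K$-class classification. Then \thmref{thm:main} holds with $27\sqrt{K/m}$ in place of $27/\sqrt m$. To see this, partition the sample into blocks $I_1,\ldots,I_K$ according to the loss. In \thmref{thm:sort}, allow a different Lipschitz function on each block, and sort within blocks. \eqref{eq:sort} is unchanged, and summing by parts in each block gives
\[
\Gau(U)~\le~\frac{6R}m\sum_{k=1}^K\sqrt{|I_k|}~\le~6R\sqrt{K/m}.
\]
The proof in \secref{sec:proofmain} then applies, with one function $f_j$ for each distinct loss.

A term of this order is necessary. Let $K$ divide $m$, take blocks of equal size, and set $d=1$, $\bx_i=1\in\reals$ and $B=\gamma=\Gamma=M(1)=M_p(1)=1$, with $\Wcal_1$ unconstrained. Then $\Lambda=0$ and $\rho_1\le1/\sqrt m$. Index the output coordinates by $s\in\{\pm1\}^K$, and on block $I_k$ use the loss $\bz\mapsto\max\{z_s:s_k=1\}$, which is $1$-Lipschitz and vanishes at $\mathbf 0$. (\citet{MS} use a similar encoding of sign patterns.) When $W_1$ is the standard basis vector indexed by $s$, this loss equals $1$ if $s_k=1$, and $0$ otherwise. Therefore
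\[
\Rad(\ell\circ\Hcal)~\ge~\frac1m\sum_{k=1}^K\E\max\Big\{0,\sum_{i\in I_k}\epsilon_i\Big\}~=~\Omega\left(\sqrt{K/m}\right).
\]
For $K=m$ the middle expression equals $\frac12$, whereas \eqref{eq:grs} tends to zero. Thus \eqref{eq:grs} cannot hold for vector outputs with unrestricted losses. The original proof does not cover this case, since it applies the same univariate function at every sample point.

\subsection{The Remaining Logarithm}

The Gaussian bound in \eqref{eq:gauss} has no logarithmic factor, and $\sqrt{\log(2m)}$ enters only through \eqref{eq:rg}. Replacing \thmref{thm:sort} by Proposition 2 of \citet{CR} turns this factor into a constant in \thmref{thm:main}, at the price of relying on the Bednorz--Lata{\l}a theorem. This is not needed to obtain \eqref{eq:grs}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of \thmref{thm:main}}\label{sec:proofmain}

Subtracting a constant from each loss does not change $\Rad(\ell\circ\Hcal)$, so assume $\ell_i(\mathbf 0)=0$. For real-valued networks, contraction allows us to replace every $\ell_i$ by $z\mapsto z/\gamma$. It thus suffices to treat a common loss $\ell$.

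Fix $N=N_{W_1^d}\in\Hcal$ and a layer $j$. Since $\Gamma>0$, we have $W_j\ne0$. Let $\bu$ be a leading unit left singular vector of $W_j$, and let $\delta_j\norm{W_j}$ be its second singular value (zero if there is none). Thus $\delta_j\in[0,1]$, and $\norm{W_j-\bu\bu^\top W_j}=\delta_j\norm{W_j}$. Write $N=T_j\circ N_{W_1^j}$, where $T_j$ is the part of the network after $W_j$, and $T_d$ is the identity. The map $\ell\circ T_j$ vanishes at $\mathbf 0$, and is $L_j$-Lipschitz with $L_j=P_d/(\gamma P_j)$. Define
\[
h_j(\bx)=\bu^\top N_{W_1^j}(\bx),\qquad f_j(t)=\ell(T_j(t\bu)).
\]
Then $f_j\in\Fcal_{L_j}$. Also $h_j\in\Hcal_j$, because every Schatten norm of the row $\bu^\top W_j$ equals $\norm{W_j}\le\min\{M(j),M_p(j)\}$. For $\norm{\bx}\le B$, the input to $W_j$ has norm at most $BP_{j-1}$, so
\begin{equation}\label{eq:cut}
|\ell(N(\bx))-f_j(h_j(\bx))|~\le~L_j\cdot\norm{W_j-\bu\bu^\top W_j}\cdot BP_{j-1}~\le~\frac{BP_d}\gamma\,\delta_j.
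\end{equation}

Since $2^t\le1+t$ on $[0,1]$,
\[
2^{\sum_{j=1}^d\delta_j^p}~\le~\prod_{j=1}^d(1+\delta_j^p)~\le~\prod_{j=1}^d\frac{\norm{W_j}_p^p}{\norm{W_j}^p}~\le~e^{p\Lambda}.
\]
By Jensen's inequality and the bound $p\le2^p\log2$, it follows that
\[
\frac1r\sum_{j=1}^r\delta_j~\le~\left(\frac{p\Lambda}{r\log2}\right)^{1/p}~\le~2\left(\frac\Lambda r\right)^{1/p}.
\]
Averaging \eqref{eq:cut} over $j\le r$, we see that $\ell\circ N$ is within $\frac{2BP_d}\gamma(\Lambda/r)^{1/p}$ of $\frac1r\sum_{j\le r}f_j\circ h_j$ at every sample point. This holds for every $N\in\Hcal$, and the supremum of a sum is at most the sum of the suprema. Hence
\[
\Rad(\ell\circ\Hcal)~\le~\frac1r\sum_{j=1}^r\Rad(\Fcal_{L_j}\circ\Hcal_j)+\frac{2BP_d}\gamma\left(\frac\Lambda r\right)^{1/p}.
\]
Functions in $\Hcal_j$ are bounded by $BP_j$ on the sample. By \thmref{thm:sort}, the $j$-th summand is therefore at most $\frac{BP_d}\gamma\big(4\sqrt{\log(2m)}\,\rho_j+27/\sqrt m\big)$, as required. \qed

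\subsection{Proof of Corollary \ref{cor:tune}}

Since $\Hcal\subseteq\Hcal_d$, contraction gives $\Rad(\ell\circ\Hcal)\le\frac{\kappa BP_d}\gamma\cdot\frac{d^\alpha}{\sqrt m}$. For the other bound, put $q=\sqrt{\log(2m)/m}\in[1/\sqrt m,1]$ and $t=(\bar\Lambda/q^p)^{1/(1+\alpha p)}\ge1$, so that
\[
qt^\alpha~=~(\bar\Lambda/t)^{1/p}~=~(\bar\Lambda^\alpha q)^{1/(1+\alpha p)}.
\]
If $t>d$, then $d^\alpha/\sqrt m\le qt^\alpha$ and we are done. Otherwise, take $r=\lceil t\rceil\le\min\{d,2t\}$ in \thmref{thm:main}. The three terms in parentheses sum to at most $(2^{\alpha+2}\kappa+2+27)\,qt^\alpha$. \qed

\subsection{Proof of \thmref{thm:frob}}

We use the device of \citet{GRS} of peeling layers inside an exponential moment. Only the last step differs: Their concentration argument is replaced by a classical estimate for the hyperbolic cosine (see \citet{Pin} for a general version).

By homogeneity, assume $M_F(j)=1$ for all $j$. Let $V_j\subset\reals^m$ be the set of value vectors of real-valued depth-$j$ networks obeying these constraints, and let $Z_j=\sup_{\bv\in V_j}\inner{\beps,\bv}$. Consider such a network of depth $j+1$, with output weights $a_k$, and let $\bw_k$ range over the nonzero rows of $W_j$. Its value vector is $\sum_ka_k\norm{\bw_k}\sigma_j(\bv_k)$ for some $\bv_k\in V_j$, and $\sum_k|a_k|\norm{\bw_k}\le1$ by Cauchy--Schwarz. Hence $Z_{j+1}\le\sup_{\bv\in V_j}|\inner{\beps,\sigma_j(\bv)}|$. For any $\lambda>0$, the inequality $e^{|z|}\le e^z+e^{-z}$, the symmetry of $\beps$, and contraction give
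\[
\E e^{\lambda Z_{j+1}}~\le~2\,\E\exp\Big(\lambda\sup_{\bv\in V_j}\inner{\beps,\sigma_j(\bv)}\Big)~\le~2\,\E e^{\lambda Z_j}.
\]

It remains to treat $Z_1=\norm{\sum_i\epsilon_i\bx_i}$. In the expansion of $Z_1^{2n}=(\sum_{i,i'}\epsilon_i\epsilon_{i'}\inner{\bx_i,\bx_{i'}})^n$, every product of signs has expectation $0$ or $1$. Since $|\inner{\bx_i,\bx_{i'}}|\le\norm{\bx_i}\norm{\bx_{i'}}$, we get $\E Z_1^{2n}\le\E(\sum_i\epsilon_i\norm{\bx_i})^{2n}$ for all $n\ge0$. Put $Q=\sum_i\norm{\bx_i}^2$. By Jensen's inequality and the power series of $\cosh$,
\[
e^{\lambda\E Z_d}~\le~2^{d-1}\E e^{\lambda Z_1}~\le~2^d\,\E\cosh(\lambda Z_1)~\le~2^d\prod_{i=1}^m\cosh(\lambda\norm{\bx_i})~\le~2^de^{\lambda^2Q/2}.
\]
Thus $\E Z_d\le\inf_{\lambda>0}\{d\log(2)/\lambda+\lambda Q/2\}=\sqrt{2\log(2)\,dQ}$. \qed

\end{document}
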